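# Exponential Lower Bounds for the Randomly Started Exterior Point Model of Completely Positive Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exterior point method of Zhang and Li factorizes a completely positive matrix $A=WW^T$ of rank $r$ by minimizing $f(X)=\frac14\|XX^T-I\|_F^2+\frac\lambda2\|(WX)_-\|_F^2$. When a run fails, one adds columns to $X$ or restarts. This paper limits both remedies, for the nominal penalty $\lambda=2/\|W\|_2^2$ and a uniformly random row-orthonormal start. For every sufficiently large $r$, we give a matrix of order $r^6$ whose first $r$ columns are themselves a nonnegative factor, so that $\min f=0$. With probability at least $1-e^{-cr}$, the gradient flow with any given number of columns between $r$ and $e^{cr}$ keeps $f\ge10^{-7}$ for all time. With exactly $r$ columns, the same holds in exact arithmetic for the conjugate gradient algorithm and line search of Zhang and Li. In both cases, exponentially many independent restarts are needed. The obstruction is a positive sixth cumulant of the entries of the factor.

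## 1 Introduction

A completely positive factorization (CPF) writes a symmetric matrix as $A=BB^T$ with $B\ge0$ entrywise. The least possible number of columns of $B$ is the cp-rank. As in [1], a CPF is *strict* if it has that many columns and *weak* if it has more. Deciding whether a CPF exists is NP-hard [2], but some classes are easy. For example, a completely positive matrix of rank $r$ with a nonsingular diagonal principal submatrix of order $r$ has an explicit strict CPF [3].

Several algorithms start from a factorization $A=WW^T$ with $W\in\mathbb R^{n\times r}$ of rank $r$, and search for a row-orthonormal $Q$ with $WQ\ge0$ [4, 5, 6]. A related approach treats nonsymmetric factorization [7]. Zhang and Li [1] remove both constraints and minimize
$$f(X)=\frac14\|XX^T-I\|_F^2+\frac\lambda2\|(WX)_-\|_F^2,\qquad X\in\mathbb R^{r\times p},\qquad \lambda=\frac2{\|W\|_2^2},\tag{1}$$
where $v_-=\min\{v,0\}$. They use a modified nonlinear conjugate gradient (NCG) method, and their experiments show large gains from increasing $p$ and from restarting. We ask how many columns or restarts may be necessary.

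The closest negative result we know is due to R. Y. Zhang [8]. He shows that the different model $\min_{U\ge0}\|UU^T-A\|_F^2$ can have spurious local minima on trivially solvable inputs, for any number of columns. His matrices have order larger than the number of columns, and he does not estimate the chance of reaching these minima. Spurious solutions of other factored problems are constructed in [9, 10]. In the positive direction, homogeneous models of sufficient width have no spurious valleys [11, 12]. Under suitable assumptions, their gradient flows at infinite width can converge only to global minimizers [13, 14]. None of these results decides whether polynomially many random columns suffice for (1) on easy inputs.

In this paper, we show that they do not suffice for the gradient flow, even in the class of [3]. Our matrices have order $r^6$. With up to $e^{cr}$ columns, the flow fails for all time, except with probability $e^{-cr}$. For $p=r$, we prove the same for the modified NCG itself. Both theorems concern large $r$, uniformly random starts, and the penalty in (1). They do not cover the row normalization and larger penalties in the experiments of [1], or the restart from $-X$ proposed there.

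The construction matches Gaussian moments, an idea familiar from statistical query lower bounds [15]. Moment matching alone only makes the attraction to a solution weak. We also choose the sign of the first unmatched cumulant, so that columns are pushed away from the solution. The proofs use three other known ideas: concentration for stable algorithms, as in [16]; monotonicity in the squared coefficients of a random sum, as in [17]; and the path-length estimate for descent methods of [18].

Section 2 gives the matrices and states the lower bounds. Section 3 analyzes $f$ at points whose columns are spread over many coordinates. Sections 4 and 5 treat the gradient flow and the modified NCG. Section 6 concludes, and a Fourier computation is left to Appendix A.

## 2 The Hard Matrices and the Lower Bounds

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_6,\|\cdot\|_\infty$ for entrywise norms. Positive constants $c,C$ may change between lines. They do not depend on $r$ or $p$, and dependence on auxiliary parameters is shown by subscripts. The rank $r$ is taken large after all such parameters are fixed.

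### 2.1 Construction

Let $\xi_1$ be uniform on $[-1,1]$. Independently, let $\xi_2$ equal $\pm(5/2)^{1/4}$ with probability $1/30$ each, and $0$ otherwise. Their fourth cumulants are $-2/15$ and $2/15$. Their sixth cumulants are $16/63$ and $30\cdot15^{-3}(5/2)^{3/2}$. Let $\xi$ be $\xi_1+\xi_2$ scaled to variance one. Then $\xi$ is symmetric, $|\xi|<3.5$, its fourth cumulant is zero, and its sixth cumulant $k_6$ is positive.

Let $z\in\mathbb R^r$ consist of independent copies of $\xi$, let $b=(4,\dots,4)^T$, and let $n=r^6$. Set
$$B=\begin{bmatrix}I_r\\ B_0\end{bmatrix}\in\mathbb R^{n\times r},\qquad A=BB^T,$$
where the rows of $B_0$ are independent copies of $(b+z)^T$. Then $B\ge0$, and $A$ has rank and cp-rank $r$. The first $r$ columns of $A$ form $B$.

Define
$$h(x)=\frac1n\|(Bx)_-\|^2,\qquad \bar h(x)=\mathbb E\big((b+z)^Tx\big)_-^2 .$$

**Lemma 1.** *For large $r$, with probability at least $1-e^{-r}$,*
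$$\|\nabla h(x)-\nabla\bar h(x)\|\le r^{-7/5}\|x\|\quad\text{for all }x.\tag{2}$$

*Proof.* For unit $v,x$, the number $v^T\nabla h(x)$ is the average of $2(w^Tv)(w^Tx)_-$ over the rows $w^T$ of $B$. Each term is bounded by $128r$ and is $128r$-Lipschitz in $v$ and in $x$. Apply Hoeffding's inequality on a $1/n$-net with at most $(3n)^{2r}$ pairs $(v,x)$. The uniform deviation is at most $Cr\sqrt{r\log n/n}$ with the stated probability. The first $r$ rows add $O(r^2/n)$. The total is $o(r^{-7/5})$. ∎

From now on, $B$ is any fixed realization satisfying (2). Put
$$u=b/\|b\|,\qquad P=I-uu^T,\qquad\varepsilon=\lambda n,\qquad\ell=\varepsilon\|b\|^2.$$
Euler's identity gives $|h(x)-\bar h(x)|\le r^{-7/5}\|x\|^2$. Applying (2) at $\pm x$ gives $\|n^{-1}B^TB-I-bb^T\|_2\le r^{-7/5}$. Hence
$$\varepsilon=\frac{1+o(1)}{8r},\qquad \ell=2+o(1),\qquad\|BP\|_2^2\le2n,\qquad\frac{\|B\|^2}{\|B\|_2^2}=\frac{17}{16}+o(1).\tag{3}$$

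### 2.2 The lower bounds

Let $W\in\mathbb R^{n\times r}$ be any matrix with $WW^T=A$, and let $f$ and $\lambda$ be as in (1). A *random start* is a matrix $X_0$ drawn uniformly from $\{X\in\mathbb R^{r\times p}:XX^T=I\}$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $r$ and every $p$ with $r\le p\le e^{cr}$, the flow $\dot X=-\nabla f(X)$ from a random start satisfies*
$$\Pr\big\{f(X(t))\ge10^{-7}\text{ for all }t\ge0\big\}\ge1-e^{-cr}.$$

For large $p$, no energy barrier explains this failure, as the standard argument of [11, 12] shows. Suppose $p\ge r(r+3)/2+1$. By Carathéodory's theorem, we can rescale the columns of any $X$ continuously, keeping $XX^T$ and the penalty fixed, until $r$ columns vanish. Let $X'$ consist of the others, and let $Q$ be orthogonal with $WQ=B$. Then $f$ decreases to zero along $[\sqrt{1-s}\,X',\sqrt s\,Q]$, $0\le s\le1$.

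The modified NCG [1, Algorithm 2] has parameters $\nu>1/4$ and $\kappa>0$. With $G_k=\nabla f(X_k)$, $Y_k=G_{k+1}-G_k$ and $D_0=-G_0$, it sets
$$X_{k+1}=X_k+\alpha_kD_k,\qquad D_{k+1}=-G_{k+1}+\beta_kD_k,$$
$$\beta_k=\min\Big\{\frac{\langle G_{k+1},\,Y_k-\nu\|Y_k\|^2\|G_k\|^{-2}D_k\rangle_+}{\|G_k\|^2},\ \frac{\kappa\|G_{k+1}\|}{\|D_k\|}\Big\}.$$
With the line search constants used in [1], the step $\alpha=\alpha_k$ satisfies
$$f(X_k+\alpha D_k)\le f(X_k)+0.1\,\alpha\langle G_k,D_k\rangle,\tag{4}$$
$$\langle\nabla f(X_k+\alpha D_k),D_k\rangle\ge0.4\,\langle G_k,D_k\rangle.\tag{5}$$

The line search [1, Algorithm 1] first finds the smallest $\bar\alpha\in\{\frac43,\frac83,\frac{16}3,\dots\}$ that violates (4). It forms the quadratic matching the value and slope at $0$ and the value at $\bar\alpha$. The larger of its minimizer and $\bar\alpha/3$ is accepted if (4) and (5) hold there. Otherwise the search continues inside $[0,\bar\alpha]$ until they do. We use exact arithmetic and omit the stopping tolerances. If $G_k=0$, the sequence stays constant.

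**Theorem 2.** *Fix $\nu>1/4$ and $\kappa>0$. There is $c=c(\nu,\kappa)>0$ such that, for all sufficiently large $r$ and $p=r$, the modified NCG from a random start satisfies*
$$\Pr\big\{f(X_k)\ge10^{-7}\text{ for all }k\ge0\big\}\ge1-e^{-cr}.$$

In either setting, the expected number of independent starts needed to reach $f<10^{-7}$ is at least $e^{cr}$. Section 5.3 shows that the postprocessing of [1] does not repair the output.

We have $W=BU$ for an orthogonal $U$. The substitution $X\mapsto UX$ preserves both iterations and the law of $X_0$, so we assume $W=B$.

## 3 The Objective Function at Flat Points

For a matrix $X$ with nonzero columns $x_j$, write
$$\sigma_j=\|x_j\|,\qquad\hat x_j=x_j/\sigma_j,\qquad\tau_j=b^T\hat x_j,\qquad S=XX^T-I.$$
Thus $f=\frac14\|S\|^2+\frac\varepsilon2\sum_jh(x_j)$. We work mostly on
$$\mathcal L=\{X:f(X)\le0.249\},$$
where $\|S\|\le0.998$ and hence $0.002I\preceq XX^T\preceq2I$.

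### 3.1 Comparison with Gaussian rows

Let $g$ be a standard normal variable, with density $\phi$. Define
$$\chi(s,x)=\mathbb E(s+z^Tx)_-^2-\mathbb E(s+\|x\|g)_-^2,\qquad \Lambda(s)=\frac{k_6}{360}(s^3-3s)\phi(s).$$

**Lemma 2.** *Let $\|x\|=1$ and $\rho=\|x\|_\infty\le1/\sqrt{40}$. Uniformly in $s\in\mathbb R$,*
$$\chi=\big(\Lambda(s)+O(\rho^2)\big)\|x\|_6^6,\qquad|\partial_s\chi|\le C\|x\|_6^6,\qquad\|\nabla_x\chi\|^2\le C\|x\|_6^6.\tag{6}$$
*Moreover, $\partial\chi/\partial x_i=d_ix_i$ for numbers $d_i$ satisfying*
$$d_i-d_l=\big(6\Lambda(s)+O(\rho^2)\big)(x_i^4-x_l^4).\tag{7}$$

The proof is in Appendix A. Since $\Lambda(s)>0$ for $s>\sqrt3$, a column with such a value of $\tau_j$ pays more as it begins to concentrate on a few coordinates.

### 3.2 The Gaussian model

Put
$$\eta(t)=\mathbb E(t+g)_-^2,\qquad m(t)=-\mathbb E(t+g)_-,\qquad q(t)=\Pr\{g<-t\}.$$
Then $\eta'=-2m$, $m'=-q$, $\eta=q-tm$, and $m(t)\ge\max\{-t,0\}$. Also $\eta(4)>3.08\cdot10^{-6}$ and $m(4)<7.2\cdot10^{-6}$.

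Let $\Sigma(t)=(1-\varepsilon q(t))I+\varepsilon t^{-1}m(t)\,bb^T$. For $t\in[4,4.01]$, the ratio $b^T\Sigma(t)b/\operatorname{tr}\Sigma(t)$ lies in $(16,16.001)$. Hence there is $\tau_*\in(4,4.01)$ such that $\Sigma_*=\Sigma(\tau_*)$ satisfies
$$b^T\Sigma_*b=\tau_*^2\operatorname{tr}\Sigma_*.\tag{8}$$
Set $\gamma=m(\tau_*)/\tau_*$, which is bounded below by a positive constant, and $\psi(t)=\eta(t)-q(\tau_*)+\gamma t^2$. Then
$$\psi(\tau_*)=\psi'(\tau_*)=0,\qquad2\gamma\le\psi''\le2+2\gamma.\tag{9}$$
Define
$$E=XX^T-\Sigma_*,\qquad V(X)=\frac14\|E\|^2+\frac\varepsilon2\sum_j\sigma_j^2\psi(\tau_j).$$
We have $\bar h(x_j)=\sigma_j^2\big(\eta(\tau_j)+\chi(\tau_j,\hat x_j)\big)$. Expanding $\|S\|^2=\|E+\Sigma_*-I\|^2$ and using (8) gives
$$f=f_*+V+\frac\varepsilon2\sum_j\sigma_j^2\chi(\tau_j,\hat x_j)+\frac\varepsilon2\sum_j(h-\bar h)(x_j),\tag{10}$$
where
$$f_*=\frac14\|\Sigma_*-I\|^2+\frac\varepsilon2\eta(\tau_*)\operatorname{tr}\Sigma_*\ge1.8\cdot10^{-7}.$$
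The last bound uses $\frac\varepsilon2\operatorname{tr}\Sigma_*\to\frac1{16}$ and $\eta(\tau_*)\ge\eta(4)-0.02\,m(4)>2.9\cdot10^{-6}$.

**Lemma 3.** *If $X\in\mathcal L$ has no zero column, then*
$$cV\le\|\nabla V\|^2\le CV,\qquad\|PE\|\le C\big(\|P\nabla V\|+\sqrt{\varepsilon V}\big).$$

*Proof.* Put $a=X^Tu$ and $\zeta_j=\sigma_j(\tau_j-\tau_*)/\|b\|$. By (9), $V$ is comparable to $\|E\|^2+\|\zeta\|^2$, which is bounded on $\mathcal L$. Differentiation gives $\nabla V=EX+uv^T+H$, where
$$v_j=\varepsilon\|b\|\sigma_j\big(\gamma\tau_j-m(\tau_j)\big),\qquad He_j=\varepsilon\big(q(\tau_j)-q(\tau_*)\big)x_j.$$
Here $|v_j|\le C|\zeta_j|$ and $v_j\zeta_j\ge\ell\gamma\zeta_j^2$ by (9), and $\|H\|\le\varepsilon\|b\|\|\zeta\|\le C\sqrt{\varepsilon V}$. This proves the upper bound on $\|\nabla V\|$. The bound on $\|PE\|$ follows from $P\nabla V=PEX+PH$.

For the lower bound, let $\Gamma=\|\nabla V\|+\sqrt{\varepsilon V}$ and $\theta=u^TEu$. Since $\varepsilon\to0$, it suffices to prove $\sqrt V\le C\Gamma$. We already have
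$$\|E-\theta uu^T\|\le2\|PE\|\le C\Gamma,\qquad\text{and hence}\qquad\|\theta a+v\|\le C\Gamma.$$

Suppose first that $\theta\ge-\ell\gamma$. By (8),
$$\|a-\zeta\|^2=\frac{\tau_*^2\operatorname{tr}(XX^T)}{\|b\|^2}=u^T\Sigma_*u+O(\sqrt{\varepsilon V}).$$
Since $\|a\|^2=u^T\Sigma_*u+\theta$, we get $2\langle a,\zeta\rangle=\theta+\|\zeta\|^2+O(\sqrt{\varepsilon V})$. Therefore
$$C\Gamma\sqrt V\ge\langle\theta a+v,\zeta\rangle\ge\tfrac12\theta^2+\tfrac12\ell\gamma\|\zeta\|^2-C\Gamma\sqrt V.$$
It follows that $V\le C(\Gamma^2+\Gamma\sqrt V)$, as required.

Otherwise $\theta'=-\theta-\ell\gamma=1-\varepsilon q(\tau_*)-\|a\|^2$ lies in $(0,1]$. Using $m(t)\ge\max\{-t,0\}$ and $\ell\ge3/2$,
$$-(\theta a_j+v_j)=\frac{\sigma_j}{\|b\|}\big(\theta'\tau_j+\ell m(\tau_j)\big)\ge\frac{\sigma_jm(\tau_j)}{2\|b\|}.$$
Now $\sum\sigma_j^2\ge r/2$, while $\sum\sigma_j^2\tau_j^2=16r\|a\|^2\le16r$. So the columns with $|\tau_j|\le8$ have $\sum\sigma_j^2\ge r/4$. Hence $\Gamma\ge c$, which suffices because $V\le C$. ∎

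### 3.3 Estimates for the true objective

For unit $x$ we have $\|x\|_6^6\le\|x\|_\infty^4$. We can therefore fix an absolute constant $\rho_0\le1/\sqrt{40}$ such that, for unit $x$ with $\|x\|_\infty\le\rho_0$:

- the factors $\Lambda(s)+O(\rho^2)$ and $6\Lambda(s)+O(\rho^2)$ in Lemma 2 are at least a positive constant when $s\in[3,6]$;
- $|\chi|+|\partial_s\chi|+\|x\|_6^6\le\gamma/8$ for all $s$.

Call $X$ *flat* if its columns are nonzero and $\|\hat x_j\|_\infty\le\rho_0$ for all $j$. Define
$$R(X)=r^{-1/3}+\sum_j\sigma_j^2\|\hat x_j\|_6^6,\qquad F(X)=f(X)-f_*+\varepsilon r^{-1/3}.$$
The function $x\mapsto\|x\|_6^3/\|x\|^2$ has gradient of norm at most $5$, so $\sqrt R$ is $5$-Lipschitz.

By (10) and (2), column $j$ of $\nabla f-\nabla V$ is
$$\frac\varepsilon2\sigma_j\big(\partial_s\chi\cdot b+\nabla_x\chi+O(r^{-7/5})\big),\tag{11}$$
with derivatives taken at $(\tau_j,\hat x_j)$. So (6) gives, for flat $X$ with $\|X\|_2^2\le2$,
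$$\|\nabla f-\nabla V\|^2\le C\varepsilon R,\qquad\|P(\nabla f-\nabla V)\|^2\le C\varepsilon^2R.\tag{12}$$

**Proposition 1.** *Every flat $X$ has $f(X)\ge1.7\cdot10^{-7}$. If also $X\in\mathcal L$, then*
$$c(V+\varepsilon R)\le F\le C(V+\varepsilon R),\tag{13}$$
$$cF-C\varepsilon R\le\|\nabla f\|^2\le CF,\tag{14}$$
$$\|PE\|\le C\big(\|\nabla f\|+\sqrt{\varepsilon F}\big).\tag{15}$$

*Proof.* Let $X\in\mathcal L$ be flat. For each column,
$$\tfrac12\psi(\tau_j)+\chi(\tau_j,\hat x_j)\ge c\|\hat x_j\|_6^6.$$
If $|\tau_j-\tau_*|\le1$, this follows from the first property of $\rho_0$. Otherwise $\psi(\tau_j)\ge\gamma$, and it follows from the second.

The last term of (10) is $O(\varepsilon r^{-2/5})=o(\varepsilon r^{-1/3})$. Together with (6), this proves (13). Lemma 3, (12) and (13) then give (14) and (15). Finally, $F\ge0$ gives the first assertion on $\mathcal L$, and outside $\mathcal L$ it is trivial. ∎

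Both theorems will follow once we show that the iterates remain flat.

## 4 Weak CPF by the Gradient Flow

Regard $X_0$ as the first $r$ rows of a Haar orthogonal matrix of order $p$, and condition on the determinant of that matrix. Every $L$-Lipschitz function $\Theta$ of $X_0$ then satisfies [19, Theorem 5.17]
$$\Pr\{|\Theta-\mathbb E\Theta|>s\}\le2e^{-cps^2/L^2}.\tag{16}$$
The conditional law is invariant under even permutations of the columns.

By (3), $f(X_0)\le2$. The gradient of $f$ is locally Lipschitz and its sublevel sets are compact, so the flow exists for all time.

### 4.1 Bounded time

**Lemma 4.** *For every $T,\delta>0$ there is $c'>0$ such that, for large $r$ and $r\le p\le e^{c'r}$, the following holds with probability at least $1-e^{-c'r}$. We have $\|(X_0^Tu)_-\|^2\le0.51$, and for all $t\le T$ and all $j$,*
$$\|\hat x_j(t)\|_\infty\le\delta,\qquad|u^T\hat x_j(t)|\le\delta,\qquad R(X(t))\le\delta.$$

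*Proof.* The quantity $\|(X_0^Tu)_-\|^2$ is $2$-Lipschitz with mean $1/2$, so the first claim follows from (16). Since $\mathbb E\sigma_j(0)^2=r/p$, (16) also gives $\sigma_j(0)\ge\frac12\sqrt{r/p}$, except with probability $2e^{-cr}$. Along the flow, $\frac d{dt}\log\sigma_j\ge-\|S\|-2\ge-5$. Thus columns never vanish, and
$$\sigma_j(t)\ge\tfrac12e^{-5T}\sqrt{r/p}\qquad(t\le T).\tag{17}$$

The function $f+\frac12\|X\|^2$ is convex, so $X(t)$ is an $e^t$-Lipschitz function of $X_0$. For a unit vector $v$, the quantity $M_{v,j}=\max_{t\le T}|v^Tx_j(t)|$ is therefore $e^T$-Lipschitz. Since $\int_0^T\|\dot X\|^2dt\le2$,
$$\Big(\sum_jM_{v,j}^2\Big)^{1/2}\le1+\int_0^T\|\dot X\|\,dt\le1+\sqrt{2T}.$$
The flow commutes with column permutations, so $\mathbb EM_{v,j}^2\le C_T/p$. For any fixed $\delta'>0$, (16) now gives $M_{v,j}\le\delta'\sqrt{r/p}$, except with probability $2e^{-c_{T,\delta'}r}$.

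It also gives $\mathbb EM_{v,j}^6\le C_Tp^{-3}$. So the $e^T$-Lipschitz function $\max_{t\le T}\|X(t)\|_6$ has mean at most $C_Tr^{-1/6}(r/p)^{1/3}$. Since $p(r/p)^{2/3}\ge r$, it is at most $\delta'(r/p)^{1/3}$, except with probability $2e^{-c_{T,\delta'}r}$.

Take a union bound over $j$ and $v\in\{e_1,\dots,e_r,u\}$. By (17), $R\le r^{-1/3}+C_T(p/r)^2\|X\|_6^6$. All the claims follow by choosing $\delta'$, and then $c'$, small enough. ∎

**Lemma 5.** *If $\|(X_0^Tu)_-\|^2\le0.51$, then $X(8)\in\mathcal L$.*

*Proof.* The unit vector $a=X_0^Tu$ makes an angle $\vartheta\le45.6^\circ$ with its positive part $a_+$. Apply to the rows of $X_0$ the plane rotation that turns $a$ toward $a_+$ by $\min\{\vartheta,30^\circ\}$. The result $Q$ satisfies
$$QQ^T=I,\qquad\|Q-X_0\|^2\le4-2\sqrt3<0.54,\qquad\|(Q^Tu)_-\|^2\le0.073.$$
The inequality $(s+y)_-^2\le(s_-+y)^2$ gives $\bar h(x)\le(b^Tx)_-^2+\|x\|^2$. Hence $f(Q)\le0.073+\frac1{16}+o(1)\le0.14$.

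For $\Delta=X-Q$ we have $X\Delta^T+\Delta X^T=S+\Delta\Delta^T$, so
$$\langle SX,\Delta\rangle\ge\tfrac14\|S\|^2-\tfrac14\|\Delta\|^4.$$
Since the penalty is convex,
$$\frac12\frac d{dt}\|\Delta\|^2\le f(Q)-f(X)+\frac14\|\Delta\|^4.$$
As long as $f(X)>0.249$, the quantity $\|\Delta\|^2$ stays below $0.54$ and decreases at rate at least $0.07$. This cannot last until $t=8$. ∎

### 4.2 Proof of Theorem 1

Fix an integer $N\ge4/\rho_0^2$, and put
$$\rho_1=(N+\tfrac23)^{-1/2},\qquad\rho_2=(N+\tfrac13)^{-1/2}.$$
Let $\delta>0$ be a sufficiently small constant. The constants $c,C$ below do not depend on it.

While $X$ is flat and in $\mathcal L$, (14) gives
$$\dot F=-\|\nabla f\|^2\le-cF+C\varepsilon R.\tag{18}$$
Choose $T$ with $e^{-c(T-8)}\le\delta/2$, and assume the event of Lemma 4. Then $X$ is flat on $[0,T]$. By Lemma 5 and (18), $F(T)\le\delta$.

**Motion of one column.** Drop the index $j$ and put $y=Px/\|Px\|$. Suppose $X\in\mathcal L$ is flat and $|u^T\hat x|\le1/2$. By the formula for $\nabla V$ and (11),
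$$\frac{\dot x}\sigma=-E\hat x-\frac\varepsilon2\Big[\big(\psi'(\tau)+\partial_s\chi\big)b+\nabla_x\chi+O(r^{-7/5})\Big]-\varepsilon\big(q(\tau)-q(\tau_*)\big)\hat x.$$
Multiplying by $b^T(I-\hat x\hat x^T)$ gives
$$\dot\tau=-\frac\varepsilon2(\|b\|^2-\tau^2)\big(\psi'(\tau)+\partial_s\chi\big)+O\big(\sqrt r\|E\|+r^{-1/2}\big).$$
The factor $\frac\varepsilon2(\|b\|^2-\tau^2)$ lies in $[0.7,1.1]$. By (9), (13) and the choice of $\rho_0$, almost everywhere
$$\frac d{dt}|\tau-\tau_*|\le-\gamma\big(|\tau-\tau_*|-\tfrac14\big)+C\sqrt{F/\varepsilon}.\tag{19}$$
The projection $P-yy^T$ annihilates both $b$ and $x$, so
$$\dot y=-\frac{P-yy^T}{\|P\hat x\|}\Big[E\hat x+\frac\varepsilon2\nabla_x\chi+O(\varepsilon r^{-7/5})\Big].\tag{20}$$
In particular, $\|\dot y\|\le C(\sqrt F+\varepsilon)$.

**From $T$ to $T_1=T+\log^2r$.** Consider the longest interval $[T,t']\subseteq[T,T_1]$ on which
$$R\le1,\qquad\|y_j\|_\infty\le\rho_2,\qquad|u^T\hat x_j|\le\tfrac12\qquad\text{for all }j.$$
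There $X$ is flat, because $\|\hat x_j\|_\infty\le\|y_j\|_\infty+r^{-1/2}$. By (18),
$$F(t)\le\delta e^{-c(t-T)}+C\varepsilon\max_{[T,t']}R,\qquad\text{so}\qquad\int_T^{t'}\sqrt F\,dt\le C\sqrt\delta.$$
Since $\|\dot X\|\le C\sqrt F$ and $\sqrt R$ is Lipschitz, $R\le C\delta$ on this interval. Integrating (20) gives $\|y_j\|_\infty\le C\sqrt\delta$. Integrating (19) and dividing by $\|b\|$ gives $|u^T\hat x_j|\le C\sqrt\delta$. All three defining inequalities are thus strict, and $t'=T_1$.

On the second half of $[T,T_1]$ we now have $F\le C\delta\varepsilon$. Applying (19) there, we obtain at time $T_1$
$$F\le C\delta\varepsilon,\qquad\|y_j\|_\infty<\rho_1,\qquad|\tau_j-\tau_*|\le\tfrac12.$$

**All later times.** Consider the longest interval starting at $T_1$ on which $\|y_j\|_\infty\le\rho_2$ and $|\tau_j-\tau_*|\le1$ for all $j$. On it, $\|\hat x_j-y_j\|=O(r^{-1/2})$ and $X$ is flat. Hence
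$$0\le F\le C\delta\varepsilon,\qquad\int\|\nabla f\|^2dt\le C\delta\varepsilon.\tag{21}$$
By (19), $|\tau_j-\tau_*|\le1/2$ throughout. It remains to show that no $\|y_j\|_\infty$ crosses the band $[\rho_1,\rho_2]$.

Suppose $\|y\|_\infty$ is in this band, and put $M=\|\hat x\|_\infty^2$. Then $1/M=N+\vartheta$ with $\vartheta\in[\frac14,\frac34]$. The numbers $\hat x_l^2$ lie in $[0,M]$ and sum to one. By convexity, the sum of their cubes is at most $(N+\vartheta^3)M^3$. Therefore
$$M^2-\|\hat x\|_6^6\ge(\vartheta-\vartheta^3)M^3\ge M^3/5.$$
Let $i$ satisfy $|y_i|=\|y\|_\infty$. Then $\hat x_i^2=M-o(1)$, and (7) gives
$$\begin{aligned}\operatorname{sgn}(y_i)\big((P-yy^T)\nabla_x\chi\big)_i&=|\hat x_i|\sum_l\hat x_l^2(d_i-d_l)+o(1)\\&\ge c\,|\hat x_i|\big(M^2-\|\hat x\|_6^6\big)-o(1)\ \ge\ c.\end{aligned}$$
Insert this in (20), and bound the term containing $E$ by (15) and (21). For small $\delta$, almost everywhere in the band,
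$$\frac d{dt}\|y\|_\infty\le-c\varepsilon+C\|\nabla f\|+C\sqrt\delta\,\varepsilon\le\frac C\varepsilon\|\nabla f\|^2.$$
By (21), $\|y\|_\infty\le\rho_1+C\delta<\rho_2$. The interval is therefore $[T_1,\infty)$. Thus $X(t)$ is always flat, and Proposition 1 completes the proof. ∎

## 5 Strict CPF by the Modified NCG

In this section $p=r$, and constants may depend on $\nu$ and $\kappa$. The formula for $\beta_k$ gives [1, Section 3.3]
$$\langle G_k,D_k\rangle\le-\big(1-\tfrac1{4\nu}\big)\|G_k\|^2,\qquad\|D_k\|\le(1+\kappa)\|G_k\|.$$
Hence every $\alpha>0$ satisfying (4) has
$$f(X_k)-f(X_k+\alpha D_k)\ge c\,\alpha\|G_k\|^2\ge c\,\|G_k\|\,\|\alpha D_k\|.\tag{22}$$
The iterates lie in $\{f\le2\}$, where $\|X\|_2\le2$ and $\|\nabla f\|\le C$. The gradient is $C$-Lipschitz on $\{\|X\|_2\le2\}$, so (5) implies $\alpha_k\ge c$.

### 5.1 The first step

**Lemma 6.** *For every sufficiently small $\delta'>0$ and large $r$, with probability at least $1-e^{-c_{\delta'}r}$,*
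$$\|X_0^Tu\|_\infty\le\delta',\qquad R(X_0)\le\delta',\qquad X_1\in\mathcal L.$$

*Proof.* The first two claims follow from Lemma 4 at $t=0$. Put $a=X_0^Tu$, $v_j=\varepsilon\|b\|m(\tau_j)$ and $\mu=\|v\|^2$. By (12) and the formula for $\nabla V$, we have $G_0=-uv^T+O(r^{-1/2})$ in Frobenius norm.

Each $\tau_j$ converges in law to $4g$, with bounded moments. The means of $\langle a,v\rangle$ and $\mu$ therefore tend to
$$\tfrac18\mathbb E[4g\,m(4g)]=-1,\qquad\tfrac14\mathbb E\,m(4g)^2=2+\frac{\sqrt{33}-16\arccos(16/17)}{8\pi}=2.0091\ldots$$
The first value comes from Gaussian integration by parts. For the second, $\mathbb E\,m(4g)^2$ is the mean product of the positive parts of two centered normal variables with variances $17$ and covariance $16$. By symmetry and (3), the mean of $f(X_0)$ tends to $17/32$. All three quantities are $C$-Lipschitz in $X_0$. By (16) we may assume
$$|\langle a,v\rangle+1|\le\delta',\qquad2\le\mu\le2.01,\qquad|f(X_0)-\tfrac{17}{32}|\le\delta'.$$

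Write $\varphi(\alpha)=f(X_0-\alpha G_0)=\varphi_1(\alpha)+\varphi_2(\alpha)$, following the two terms of (1). Then $\varphi'(0)=-\mu+o(1)$. Since $X_0$ is orthogonal, the coefficients of the polynomial $\varphi_1$ are within $O(\delta')$ of those of
$$\tfrac14(\mu\alpha^2-2\alpha)^2+\tfrac12(\mu-1)\alpha^2.$$
The function $\varphi_2$ is convex and nonnegative. For $0.51\le\alpha\le4/3$, each column $x$ of $X_0+\alpha uv^T$ has $b^Tx=\tau_j+\alpha\ell m(\tau_j)\ge0$. By symmetry of $z$, this gives $\bar h(x)\le\frac12\|x\|^2$. Hence $\varphi_2(\alpha)\le\frac1{32}+o(1)$ on this range.

It follows that $0.555\le\varphi(\frac43)-\varphi(0)\le0.604$, so $\bar\alpha=4/3$. The interpolating quadratic has its minimum at
$$\alpha'=\frac23\Big(1+\frac{3\big(\varphi(\frac43)-\varphi(0)\big)}{4|\varphi'(0)|}\Big)^{-1}\in[0.543,0.553],$$
which exceeds $\bar\alpha/3$. At this point
$$\varphi(\alpha')\le\tfrac1{16}+\tfrac12(1.01)(0.553)^2+\tfrac1{32}+O(\delta')<0.249,$$
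so (4) holds. Also $\varphi_1'(\alpha')\ge0.48$, and convexity gives $\varphi_2'(\alpha')\ge-\varphi(0)/\alpha'\ge-0.98$. Thus $\varphi'(\alpha')\ge-0.5$, and (5) holds. The step $\alpha'$ is accepted. ∎

### 5.2 Proof of Theorem 2

A square $X\in\mathcal L$ has $0.002\le\sigma_j^2\le2$. So on $\mathcal L$, $R$ is comparable to $r^{-1/3}+\|X\|_6^6$, and $\|\hat x_j\|_\infty^6\le500R$. Every point of
$$\mathcal U=\{X\in\mathcal L:R(X)\le(\rho_0/2)^6/500\}$$
is therefore flat. We choose a small $\delta$, then a much smaller $\delta'$, and assume the event of Lemma 6. Then $X_0$ is flat and $X_k\in\mathcal L$ for $k\ge1$. We show that $X_k\in\mathcal U$ for $k\ge1$.

**The early iterations.** Define the norm
$$[\Delta]=\max_j\big(\|\Delta e_j\|+\|\Delta^TX_0e_j\|\big).$$
We claim that if $f(X)\le2$ and $\Delta=X-X_0$, then
$$[\nabla f(X)]\le C\big([\Delta]+\delta'\big).\tag{23}$$
For the term $SX$, this follows from the identities
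$$SXe_j=X(X^T\Delta e_j+\Delta^TX_0e_j),\qquad(SX)^TX_0e_j=X^T(X\Delta^TX_0e_j+\Delta e_j).$$
Split the other term $H=\lambda B^T(BX)_-$ as $PH+uw^T$, where $w=H^Tu$. By (3) and $\lambda\|(BX)_-\|^2\le4$,
$$\|PH\|\le Cr^{-1/2},\qquad\|w\|\le C,\qquad|w_j|\le\lambda\|B\|_2\|Bx_j\|\le2|u^Tx_j|+Cr^{-1/2}.$$
Since $|u^Tx_j|\le\delta'+[\Delta]$ and $[uw^T]\le\|w\|_\infty+\delta'\|w\|$, we obtain (23).

Let $K\ge1$ be the first index with $F(X_K)\le\delta$, possibly infinite. We prove by induction that $R(X_k)\le\delta$ for finite $k\le K$. If this holds before $k$, then (14) and $\|G_0\|\ge1$ give $\|G_i\|^2\ge c\delta$ for all $i<k$. By (22), $\alpha_i\ge c$ and the formula for $\beta_i$, the numbers $k$, $\alpha_i$ and $\beta_i$ ($i<k$) are at most $C_\delta$. Iterating (23) gives
$$[X_k-X_0]\le C_\delta\delta',\qquad\|X_k-X_0\|\le C_\delta.$$
Since $\|\Delta\|_6^6\le[\Delta]^4\|\Delta\|^2$, a small enough $\delta'$ gives $R(X_k)\le\delta$. This completes the induction and shows that $K$ is finite.

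**The line search cannot leave $\mathcal U$.** By (14), there is $C_1$ such that $F\ge C_1\varepsilon R$ implies $\|\nabla f\|^2\ge cF$ on $\mathcal U$. Call an index $k$ *steep* if $F(X_k)\ge C_1\varepsilon R(X_k)$.

Suppose $k\ge1$, $R(X_k)\le\delta_1$ and $F(X_k)\le\delta_1$, for a small constant $\delta_1$ independent of $\delta$. Let $Y=X_k+\alpha D_k\in\mathcal U$, where $\alpha$ satisfies (4). If $k$ is steep, then (22) and $F(Y)\ge0$ give
$$\|Y-X_k\|\le C\big(\sqrt{F(X_k)}-\sqrt{F(Y)}\big).\tag{24}$$
If $k$ is not steep, then (13) gives $c\varepsilon R(Y)\le F(Y)\le C_1\varepsilon\delta_1$. In both cases $R(Y)\le C\delta_1$.

For $0\le\tilde\alpha\le2\alpha$, it follows that
$$\|X_k+\tilde\alpha D_k\|_6\le3\|X_k\|_6+2\|Y\|_6\le C\delta_1^{1/6}.$$
So every such $\tilde\alpha$ that satisfies (4) gives a point of $\mathcal U$. The same is true for $\tilde\alpha\le4/3$, because $\|D_k\|\le C\sqrt{\delta_1}$ by (14). These constants do not depend on $\alpha$. By induction along the doubling sequence, every step in $[0,\bar\alpha]$ that satisfies (4) gives a point of $\mathcal U$. In particular, $X_{k+1}\in\mathcal U$.

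**All later iterations.** Suppose $X_K,\dots,X_k\in\mathcal U$. Let $k'$ be the first index in $[K,k]$ that is not steep, or $k'=k$ if there is none. Summing (24) gives $\|X_{k'}-X_K\|\le C\sqrt\delta$, and so $R(X_{k'})\le C\delta$. If $k'<k$, then $F(X_k)\le F(X_{k'})\le C\varepsilon\delta$, and (13) again gives $R(X_k)\le C\delta$.

This constant $C$ is independent of $k$ and $\delta$. Choose $\delta$ with $\max\{C,1\}\delta\le\delta_1$. The preceding step then gives $X_{k+1}\in\mathcal U$. All iterates are flat, and Proposition 1 completes the proof. ∎

### 5.3 Postprocessing

The method of [1] returns $\tilde B=(WQ)_+$, where $Q=(XX^T)^{-1/2}X$ is the row-orthonormal matrix nearest to the final iterate.

**Corollary 1.** *In the setting of either theorem, with probability at least $1-e^{-cr}$, the postprocessed factor at all sufficiently large $t$ or $k$ satisfies*
$$\operatorname{tr}(A-\tilde B\tilde B^T)\ge10^{-7}\operatorname{tr}A.$$

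*Proof.* On the events used above, eventually $\|\hat x_j\|_\infty\le\rho_0/2$ and $F\le C\varepsilon$. For the NCG, the latter follows from (14), since (22) gives $G_k\to0$. Hence $\|E\|=o(1)$, and $(XX^T)^{-1/2}=I-s\,uu^T+o(1)$ in spectral norm, with $0\le s\le10^{-5}$. So $Q$ is flat. By Proposition 1,
$$\operatorname{tr}(A-\tilde B\tilde B^T)=\|(BQ)_-\|^2=f(Q)\|B\|_2^2\ge1.7\cdot10^{-7}\|B\|_2^2,$$
and (3) finishes the proof. ∎

## 6 Conclusions

For the model (1) with random starts, subexponentially many columns and restarts cannot make the gradient flow reliable. Subexponentially many restarts cannot make the modified NCG reliable for strict CPF. This holds although the factor is visible in the input. The factor is dense and has nearly equal column norms, so the difficulty does not come from the sparsity or approximate rank deficiency studied in [1].

The constants in our proofs are poor, and the results say nothing about the small ranks tested in [1]. Three cases remain open: the modified NCG with $p>r$, the restart from $-X$, and the larger penalties used in practice.

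## Appendix A. Proof of Lemma 2

Let $\Phi(y)=\mathbb E\cos(\xi\sqrt y)$. Since $\xi$ is bounded, $\Phi$ is entire and each of its derivatives is bounded on $[0,\infty)$. Near zero, $\log\Phi(y)=-\frac y2-\frac{k_6}{720}y^3+O(y^4)$. Consequently, for all $y,y'\ge0$,
$$\Phi(y)-e^{-y/2}=-\tfrac{k_6}{720}y^3+O(y^4),\qquad|\Phi(y)-e^{-y/2}|\le Cy^3,\qquad|2\Phi'(y)+\Phi(y)|\le Cy^2,\tag{25}$$
$$2\Phi'(y)\Phi(y')-2\Phi'(y')\Phi(y)=(y^2-y'^2)\big(-\tfrac{k_6}{120}+O(y+y')\big).\tag{26}$$
Near the origin these follow from the expansion of $\log\Phi$. Away from it they follow from boundedness of the derivatives, which makes the left side of (26) $O(|y-y'|)$.

The variance of $\xi_1+\xi_2$ is less than $2/3$, and $(\sin t/t)^2\le(1+t^2/3)^{-1}$. So both $|\Phi(y)|$ and $e^{-y/2}$ are at most $(1+y/2)^{-1/2}$.

Call $\Pi(\omega)$ a *mixed product* if it is a product over the indices $l$, with at most three omitted, of factors $\Phi(\omega^2x_l^2)$ or $e^{-\omega^2x_l^2/2}$. By concavity of the logarithm and $\rho^2\le1/40$,
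$$|\Pi(\omega)|\le(1+\rho^2\omega^2/2)^{-1/(4\rho^2)}\le(1+\omega^2/80)^{-10}.$$
Suppose at most two indices are omitted. Replace the factors $\Phi$ by exponentials one at a time, using (25), and then insert the omitted exponentials. This gives $|\Pi-e^{-\omega^2/2}|\le C\rho^2(1+\omega)^{-14}$. Hence, for $0\le k\le5$,
$$\int_0^\infty\omega^k|\Pi|\,d\omega\le C,\qquad\int_0^\infty\omega^k|\Pi-e^{-\omega^2/2}|\,d\omega\le C\rho^2.\tag{27}$$

We use the identity
$$t_-^2=\frac{t^2}2-\frac2\pi\int_0^\infty\frac{\omega t-\sin\omega t}{\omega^3}\,d\omega.$$
The variables $z^Tx$ and $\|x\|g$ are symmetric and have equal variance. Therefore
$$\chi(s,x)=\frac2\pi\int_0^\infty\frac{\sin\omega s}{\omega^3}\,\Psi\,d\omega,\qquad\Psi=\prod_l\Phi(\omega^2x_l^2)-e^{-\omega^2\|x\|^2/2}.$$
Telescoping gives $\Psi=\sum_i\big(\Phi(\omega^2x_i^2)-e^{-\omega^2x_i^2/2}\big)\Pi_i$, with mixed products $\Pi_i$ omitting the index $i$. Also
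$$\frac2\pi\int_0^\infty\omega^3\sin(\omega s)\,e^{-\omega^2/2}d\omega=-2(s^3-3s)\phi(s).\tag{28}$$
The first two estimates in (6) follow from (25), (27) and (28). Here and below, the decay of the mixed products justifies differentiation under the integral.

Differentiating in $x_i$ gives $\partial\chi/\partial x_i=d_ix_i$, where
$$d_i=\frac2\pi\int_0^\infty\frac{\sin\omega s}\omega\Big[(2\Phi'+\Phi)(\omega^2x_i^2)\prod_{l\ne i}\Phi(\omega^2x_l^2)-\Psi\Big]d\omega.$$
By (25) and (27), $|d_i|\le C(x_i^4+\|x\|_6^6)$, which proves the last estimate in (6).

In $d_i-d_l$, the difference of the brackets is the left side of (26) at $(\omega^2x_i^2,\omega^2x_l^2)$, multiplied by a mixed product omitting $i$ and $l$. Now (26), (27) and (28) give (7). ∎
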